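# Sharp Stability Conditions for Physics-Informed Networks with Frozen Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jo, Son, Hwang and Kim observed that their neural solver works on grids that violate the Courant–Friedrichs–Lewy (CFL) and von Neumann conditions. We study how far this observation extends, in one space dimension and on grids that include the initial time. We first take periodic sine networks whose hidden weights are frozen, with bounded symmetric time frequencies and the spatial frequencies of the grid. For transport, the trained networks converge for all continuous data if the Courant number is at most $1/3$. They are unbounded for generic continuous data if it exceeds $1/3$ by a fixed margin. For the heat equation, they converge uniformly in time for all continuous data if and only if $\Delta t=O(\Delta x^2\log(1/\Delta t))$. Next, any frozen features with a shift-invariant kernel, trained to convergence on the forward problem, transport the finest grid mode accurately only for a set of speeds of measure at most $(2+o(1))\Delta x/\Delta t$. This is the length of the classical CFL interval, and the constant is optimal. In contrast, shallow ReLU networks of nearly minimal weight norm solve the transport equation from the initial row of the grid alone, for data whose derivative has bounded variation.

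## 1 Introduction

This paper asks whether a neural solver for evolution equations can dispense with stability conditions. Jo, Son, Hwang and Kim [1] solve forward and inverse problems by minimizing a residual loss. Their analysis concerns a loss defined by integrals, while their experiments use grids. In Section 4.5 of [1] they report convergence on grids that violate the CFL condition [2] for transport and the von Neumann condition for heat flow. They conclude that the method can be used without knowledge of such conditions.

Derivatives of a network are computed exactly, and all time levels are fitted at once, so one might expect a general theorem to this effect. A large network, however, has many minimizers of a grid loss. Stability is a property of the minimizer that training selects. We show that it can depend sharply on the mesh ratio.

We make three contributions. First, we find the stability thresholds for a class of periodic sine networks trained in the output layer (Theorems 3.1 and 3.2), and we prove instability for a network whose features do not depend on the grid (Theorem 4.1). Second, we show that the CFL interval limits the accuracy on grid modes of all frozen shift-invariant features, with an optimal constant (Theorems 3.3 and 4.2). Third, we show that optimizing the hidden layer under weight decay removes every restriction on the time step for transport of sufficiently regular data (Theorem 4.3).

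Earlier work and the model problems occupy the remainder of this section. Section 2 defines the networks and their training. Section 3 proves the thresholds and the lower bound. Section 4 analyzes three further networks, and Section 5 concludes.

### 1.1 Background

Residual minimization with networks was developed by Lagaris *et al.* [3] and Raissi *et al.* [4]. Networks with frozen features appear in the random feature method [5] and as tangent kernel limits of wide networks [6].

The work closest to ours is that of Gazoulis, Gkanis and Makridakis [7]; see also [8]. They replace the time derivative in a parabolic loss by a difference quotient, and find that explicit time-discrete training calls for a CFL-type restriction while implicit training does not. Our loss contains no difference quotient.

For losses with exact derivatives, Doumèche *et al.* [9] and Langer [10] show that a small or vanishing collocation loss is compatible with a large error. These constructions do not identify the minimizer selected by training. Failure at high transport speeds was documented by Krishnapriyan *et al.* [11]. Mojgani *et al.* [12] relate it to Kolmogorov widths, and Andersen and Matsubara [13] to overfitting. To our knowledge, no sharp threshold in the mesh ratio has been proved for such losses.

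Several classical ideas enter our proofs. We pass from instability to divergence as Lax and Richtmyer do [14]. Very smooth kernels are known to behave like polynomials [15]. Equispaced polynomial interpolation needs six points per wavelength [16], which is the origin of the number $1/3$. High-order equispaced collocation is also known to lose A-stability [17]. The dimension count in Theorem 3.3 is in the spirit of Landau [18], and the link between ReLU weight norms and total variation comes from Savarese *et al.* [19]. The new steps are an asymptotic formula for the trained network, the resonance it reveals, and the use of rational dependence on the speed to obtain a sharp constant.

### 1.2 Problem formulation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\|\cdot\|$ denote the norm of $L^2(\mathbb T,dx/2\pi)$. We consider
$$L_au=0\ \text{ in }(0,T]\times\mathbb T,\qquad u(0,\cdot)=f,$$
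where $L_a=\partial_t+a\partial_x$ (transport) or $L_a=\partial_t-a\partial_x^2$ with $a>0$ (heat). The grid is
$$t_j=j\Delta t\quad(0\le j\le N),\qquad x_l=l\Delta x\quad(0\le l<n),$$
with $\Delta t=T/N$, $\Delta x=2\pi/n$ and $n=2K+1\ge3$. As in the experiments of [1], it includes $t=0$. The Courant number and the diffusion number are
$$\nu=|a|\Delta t/\Delta x,\qquad r=a\Delta t/\Delta x^2 .$$
A *refinement path* assigns an odd $n=n(N)$ to every $N$, with $n\to\infty$. We write $\Pi_nf=\sum_{|k|\le K}f_ke^{ikx}$ for the trigonometric interpolant. Since $\|\Pi_nf\|\le\|f\|_\infty$, we have $\|\Pi_nf-f\|\to0$ for all $f\in C(\mathbb T)$.

## 2 Methodology

### 2.1 Network architecture

A *frozen network* is a family $u_c(t,x)=\langle c,\Phi(t,x)\rangle_H$. Here $H$ is a real Hilbert space, the feature map $\Phi$ is $C^1$ ($C^2$ for the heat equation), and only $c$ is trained. The network is *shift invariant* if its kernel $\langle\Phi(t,x),\Phi(t',x')\rangle$ is unchanged when $\Delta x$ is added to both $x$ and $x'$. Examples include sufficiently smooth infinite-width tangent kernels of networks of any depth with input $(t,\cos x,\sin x)$ and isotropic Gaussian initialization.

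**Definition 2.1.** Let $\mu$ be an even, compactly supported probability measure on $\mathbb R$ with at least $N+2$ points in its support. The *sine network* is
$$u(t,x)=\sum_{|k|\le K}\ \sum_{b\in\{0,\pi/2\}}\int c_{k,b}(\tau)\sin(\tau t+kx+b)\,d\mu(\tau),\qquad c_{k,b}\in L^2(\mu).$$
The measure may depend on $N$. The network has *bounded time weights* if $\operatorname{supp}\mu\subset[-B,B]$ with $B$ independent of $N$.

When $\mu$ has finite support, this is a network of finite width with one hidden layer.

### 2.2 Loss function

Periodicity is built in, so the forward loss of [1] becomes
$$Loss_{Forward}(c)=\frac1n\sum_l|u_c(0,x_l)-f(x_l)|^2+\frac{\Delta t}{n}\sum_{j,l}|L_au_c(t_j,x_l)|^2 .$$
The loss $Loss_{Total}$ adds the squared misfits at finitely many observation points and treats the coefficient as trainable.

Gradient descent on $Loss_{Forward}$, started at $c=0$ with a small enough step, converges to the minimizer of least norm. We call the resulting function the *trained network* $u_N$. It is linear in $f$ and depends on $\Phi$ only through the kernel.

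**Definition 2.2.** Along a refinement path, the method is *convergent* if $\sup_{t\le T}\|u_N(t)-u(t)\|\to0$ for every $f\in C(\mathbb T)$. It is *unstable* if $\limsup_N\sup_{t\le T}\|u_N(t)\|=\infty$ for all $f$ in a dense $G_\delta$ subset of $C(\mathbb T)$.

By the Banach–Steinhaus theorem, instability follows once the maps $f\mapsto u_N$ have unbounded norms.

## 3 Theoretical result

We first fix the coefficient and analyze sine networks. We then let the speed be unknown and treat all shift-invariant frozen networks.

### 3.1 Forward problem

The sine network has the same kernel as the complex features $e^{i(\tau t+kx)}$. By the discrete Parseval identity, the loss splits over $k$. Hence
$$u_N(t,x)=\sum_{|k|\le K}f_k\,y_{\lambda_k}(t)e^{ikx},\tag{3.1}$$
where $\lambda_k=-iak$ for transport and $\lambda_k=-ak^2$ for heat flow. Here $y_\lambda(t)=\int e^{i\tau t}c(\tau)\,d\mu$, and $c$ is the least-norm minimizer of
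$$|y(0)-1|^2+\Delta t\sum_j|y'(t_j)-\lambda y(t_j)|^2.$$
Since $\mu$ is even, $y_{\bar\lambda}=\overline{y_\lambda}$. Norms and distances of functions of $\tau$ are taken in $L^2(\mu)$. Put
$$z=\lambda\Delta t,\qquad s=t/\Delta t,\qquad \xi=1-e^{i\tau\Delta t},\qquad D=i\tau\Delta t-z .$$
Let $\mathcal P$ be the space of polynomials in $\xi$ of degree at most $N$, and let $V=D\mathcal P$.

**Lemma 3.1.** *If $1\notin V$, then for every $\alpha\in\mathbb C$,*
$$|y_\lambda(t)-\alpha|\le\frac{\operatorname{dist}(e^{i\tau t}-\alpha,V)}{\operatorname{dist}(1,V)}.\tag{3.2}$$

*Proof.* The functions $e^{i\tau t_j}=(1-\xi)^j$ span $\mathcal P$. So the loss vanishes exactly when $\int c\,d\mu=1$ and $\int cv\,d\mu=0$ for all $v\in V$. The least norm of such a $c$ is $1/\operatorname{dist}(1,V)$. Now apply the Cauchy–Schwarz inequality to $y_\lambda(t)-\alpha=\int(e^{i\tau t}-\alpha-v)c\,d\mu$. ∎

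If $\mu$ has infinite support, the loss always reaches zero. Indeed, $1-v$ is an entire function of $\tau$ that equals $1$ at $\tau=-i\lambda$, so it cannot vanish on the support.

For the rest of this subsection the time weights are bounded and $N$ is large. Constants depend only on $B$, $T$, $a$ and the parameters named in each statement.

Put $\eta=B\Delta t$. On the support, $|\xi|\le\eta$, $0\le\operatorname{Re}\xi\le\eta^2/2$ and $D=\operatorname{Log}(1-\xi)-z$. Let $Q_j$ be the monic orthogonal polynomial of degree $j$ in $\xi$, and let $Q=Q_{N+1}$. Then $\operatorname{dist}(Q,\mathcal P)=\|Q\|>0$.

The zeros of $Q_j$ lie in the convex hull of the values of $\xi$, since projecting a zero onto that hull would decrease the norm (Fejér's argument). As $\mu$ is even, $Q$ has real coefficients. The sum of its zeros is therefore real, and so it is $O(N\eta^2)=O(1/N)$. Expanding logarithms gives
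$$\frac1{(w-\xi)Q(w)}=w^{-N-2}\bigl(1+O(1/N)\bigr)\qquad\text{uniformly for }|w|\ge1/5.\tag{3.3}$$

Suppose $\operatorname{Re}z\le0$, $|\operatorname{Im}z|<\pi$ and $0\le s\le N$. For $\zeta>0$ put $\ell=\log\zeta-z$ and
$$\kappa_s(\zeta)=\frac1{2\pi i}\Bigl(\frac{e^{-i\pi s}}{\ell-i\pi}-\frac{e^{i\pi s}}{\ell+i\pi}\Bigr)=\frac{\cos\pi s-\pi^{-1}\ell\sin\pi s}{\ell^2+\pi^2}.$$
Define
$$w_0=1-e^z,\qquad I_s=\int_0^\infty\frac{\kappa_s(\zeta)\,\zeta^s}{(1+\zeta)^{N+2}}\,d\zeta,$$
and let $\bar I_s$ be the same integral with $|\kappa_s|$ in place of $\kappa_s$. Euler's beta integral gives
$$\bar I_s\le\Bigl[\pi\,(\pi-|\operatorname{Im}z|)\,(N+1)\tbinom Ns\Bigr]^{-1}.\tag{3.4}$$
By log-concavity, $\binom Ns\ge1$ on $[0,N]$ and $\binom Ns\ge N$ on $[1,N-1]$.

**Lemma 3.2.** *For such $z$ and $s$ there is $p_s\in\mathcal P$ such that, on the support of $\mu$,*
$$e^{i\tau t}=D\Bigl(p_s+\frac{e^{z(s+1)}}{w_0-\xi}+QR_s\Bigr),\qquad R_s=I_s+O(\bar I_s/N).\tag{3.5}$$
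*At $\xi=w_0$ the identity is read by continuity.*

*Proof.* Let $g(w)=(1-w)^s/(\operatorname{Log}(1-w)-z)$, so that $e^{i\tau t}=Dg(\xi)$. In $\mathbb C\setminus[1,\infty)$, the only singularity of $g$ is a simple pole at $w_0$ with residue $-e^{z(s+1)}$. Thus $h=g-e^{z(s+1)}/(w_0-w)$ is holomorphic there.

Let $p_s$ interpolate $h$ at the zeros of $Q$, with multiplicity. Hermite's formula gives $h(\xi)-p_s(\xi)=Q(\xi)R_s$, where
$$R_s=\frac1{2\pi i}\oint_{|w|=1/2}\frac{h(w)\,dw}{(w-\xi)Q(w)}.$$
The integrand is bounded near $w=1$ and is $O(|w|^{-2})$ at infinity. We may therefore move the contour onto the two sides of the cut. The jump of $h$ at $w=1+\zeta$ is $2\pi i\,\kappa_s(\zeta)\zeta^s$, and (3.3) finishes the proof. ∎

The next lemma expresses the trained network as a competition between the pole and the cut.

**Lemma 3.3.** *Let $z$ be a nonpositive real number, or an imaginary number with $|z|<\pi$. The following estimates are uniform in $z$ and in $t\in[0,T]$.*

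*(i) If $|z|\le1/4$, then $y_\lambda(t)=e^{\lambda t}+O(1/N)$.*

*(ii) Let $|z|\ge1/4$ and $A=e^zw_0^{-N-2}$. If $|A|+\bar I_0\le M|A+I_0|$ for a fixed $M$, then*
$$y_\lambda(t)=\frac{e^{\lambda t}A+I_s}{A+I_0}+O\Bigl(\frac1N\Bigl(1+\frac{\bar I_s}{|A+I_0|}\Bigr)\Bigr).\tag{3.6}$$

*Proof.* (i) Subtract $e^{\lambda t}$ times (3.5) at $s=0$ from (3.5). The pole terms cancel, so (3.4) gives
$$\operatorname{dist}(e^{i\tau t}-e^{\lambda t},V)\le C\|Q\|/N.$$
It remains to show that $\operatorname{dist}(1,V)\ge\|Q\|$. For $p\in\mathcal P$, (3.5) gives
$$1-Dp=\frac{D}{w_0-\xi}\bigl(q+(w_0-\xi)QR_0\bigr),$$
where $q$ is a polynomial of degree at most $N+1$ with $q(w_0)=e^z$. Both $\xi$ and $w_0$ lie in the disc $|w|\le1/4$, where the derivative of $\operatorname{Log}(1-w)$ is within $1/3$ of $-1$. Hence $|D/(w_0-\xi)|\ge1/2$.

The location of the zeros gives $|Q_j(w_0)|\le2^{-j}$. Minimality of $\|Q\|$ gives $\|Q\|\le\|\xi^{N+1-j}Q_j\|\le2^{j-N-1}\|Q_j\|$. Expanding $q$ in the $Q_j$, we find
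$$\tfrac34\le|q(w_0)|\le\|q\|\sum_{j=0}^{N+1}\frac{|Q_j(w_0)|}{\|Q_j\|}\le\frac{N+2}{2^{N+1}}\,\frac{\|q\|}{\|Q\|}.$$
Since $R_0=O(1/N)$, it follows that $\|1-Dp\|\ge\|Q\|$. Lemma 3.1 gives (i).

(ii) Here $|w_0|\ge1/5$ and $|z|/2\le|D|\le2|z|$. The difference
$$\frac1{w_0-\xi}-\frac{Q(\xi)}{(w_0-\xi)Q(w_0)}$$
belongs to $\mathcal P$. By (3.3) and (3.5), $e^{i\tau t}-DQG_s\in V$ for a function $G_s$ satisfying
$$G_s=e^{\lambda t}A+I_s+O\bigl((|A|+\bar I_s)/N\bigr).$$
In particular $G_0=(A+I_0)(1+O(1/N))$, so
$$\operatorname{dist}(1,V)\ge\tfrac12|z|\operatorname{dist}(QG_0,\mathcal P)\ge\tfrac14|z|\,|A+I_0|\,\|Q\|.\tag{3.7}$$
Let $\alpha$ be the leading fraction in (3.6). Then $|\alpha|\le M+\bar I_s/|A+I_0|$, and therefore $G_s-\alpha G_0=O((|A+I_0|+\bar I_s)/N)$. The numerator in (3.2) is at most $2|z|\,\|Q\|\sup|G_s-\alpha G_0|$. So the right side of (3.2) is bounded by the error term in (3.6). ∎

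**Theorem 3.1 (CFL condition).** *Consider the transport equation with $a\ne0$ and sine networks with bounded time weights.*

*(a) If $\nu\le1/3$ for all large $N$, the method is convergent, and for large $N$,*
$$\sup_{t\le T}\|u_N(t)-(\Pi_nf)(\cdot-at)\|\le C\|f\|_\infty/N .$$

*(b) Fix $\delta>0$. Let $f=\cos kx$ with $1\le k\le K$ and $\pi/3+\delta\le|a|k\Delta t\le\pi-\delta$. Then training erases the wave: for large $N$,*
$$\|u_N(t)\|\le C\log^2N/N\qquad(\Delta t\le t\le T-\Delta t).$$

*(c) If $\liminf\nu>1/3$, the method is unstable. This remains true if the supremum in time is replaced by the $L^2(0,T)$ norm.*

*Proof.* By reflection and conjugation we may take $a<0$ and $k\ge0$. Then $z=i\theta$ with $\theta=|a|k\Delta t$, and $k\le K$ is equivalent to $\theta<\pi\nu$.

For $\theta\le\pi-\delta$, (3.4) gives $\bar I_s\le C/N$ on $[0,N]$ and $\bar I_s\le C/N^2$ on $[1,N-1]$. Moreover, uniformly in such $\theta$,
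$$I_0=\frac{1+o(1)}{N\log^2N},\qquad \bar I_0=\frac{1+o(1)}{N\log^2N}.\tag{3.8}$$
To see this, substitute $\zeta=v/N$. For $v\le\sqrt N$, the function $\kappa_0\log^2N$ is bounded by $4$ in modulus and tends to $1$ for each $v$. The weight $(1+v/N)^{-N-2}$ tends to $e^{-v}$ and is at most $(1+v/3)^{-3}$, so dominated convergence applies. The range $v>\sqrt N$ contributes $O((1+N^{-1/2})^{-N})$.

We also have
$$w_0=2\sin(\theta/2)\,e^{i(\theta-\pi)/2}.\tag{3.9}$$

(a) Every grid mode has $\theta<\pi/3$. For $\theta\le1/4$ use Lemma 3.3(i). Otherwise $|A|\ge1$, and Lemma 3.3(ii) applies with $M=2$. In both cases $y_\lambda=e^{\lambda t}+O(1/N)$. The claim follows from (3.1).

(b) Now $|w_0|\ge1+C^{-1}$, so $A$ is exponentially small. Apply (3.6) with $M=2$, together with (3.8) and $\bar I_s\le C/N^2$.

(c) We look for modes at which $A$ nearly cancels $I_0$. Let $\theta=\pi/3+d/N$ with $d=O(\log N)$. By (3.9),
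$$\log w_0=-\frac{i\pi}3+\frac{(\sqrt3+i)d}{2N}+O\Bigl(\frac{d^2}{N^2}\Bigr).$$
If $12$ divides $N$, this gives
$$A=-(1+o(1))\,e^{-(\sqrt3+i)d/2}.\tag{3.10}$$

Fix $0<\varepsilon\le1/10$. The integers $j$ with $\operatorname{dist}(4\pi j,|a|T\mathbb Z)\le\varepsilon^2$ have bounded gaps, because they are return times of a circle rotation. For a large integer $m$, take the real solution $X>1$ of
$$X\log^2X=(1-\varepsilon)e^{2\sqrt3\pi m}.$$
Choose a multiple $N$ of $12$, at bounded distance from $X$, for which $N/12+m$ is such a return time. There is then an integer $k$ with
$$|a|Tk=\pi N/3+4\pi m+\vartheta,\qquad|\vartheta|\le\varepsilon^2 .$$
This mode has $d=4\pi m+\vartheta=O(\log N)$. Since $\theta\to\pi/3$, it satisfies $k\le K$ for large $m$.

By (3.8) and (3.10), as $m\to\infty$,
$$A/I_0=-(1-\varepsilon)e^{-(\sqrt3+i)\vartheta/2}+o(1).$$
Hence $\varepsilon/2\le|1+A/I_0|\le3\varepsilon/2$ for large $m$, and Lemma 3.3(ii) applies with $M=5/\varepsilon$. For $1\le s\le N-1$ we have $\bar I_s/|A+I_0|\to0$ uniformly. Therefore
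$$|y_\lambda(t)|=\frac{|A|}{|A+I_0|}+o(1)\ge\frac1{2\varepsilon}\qquad(\Delta t\le t\le T-\Delta t).\tag{3.11}$$
For $f=\cos kx$ we have $\|u_N(t)\|=|y_\lambda(t)|/\sqrt2$. Since $\varepsilon$ is arbitrary, the maps $f\mapsto u_N$ are unbounded in both norms. ∎

**Theorem 3.2 (von Neumann condition).** *Consider the heat equation and sine networks with bounded time weights. The method is convergent if $r/\log N$ is bounded along the refinement path, and unstable otherwise.*

*Proof.* Now $z=-\theta$, where $\theta=ak^2\Delta t\le\pi^2r$. For $\theta\ge1/4$, both $A$ and $I_0=\bar I_0$ are positive, so (3.6) holds with $M=1$.

Put $\Lambda=1+|\theta-\log N|$ and $\zeta=v/N$. Then $\ell=\log v+\theta-\log N$, and
$$(\ell^2+\pi^2)^{-1/2}\le C(1+|\log v|)/\Lambda .\tag{3.12}$$
Restricting the integral to $1\le v\le2$ shows that $I_0\ge(CN\Lambda^2)^{-1}$.

Let $\sigma=\min(s,N-s,1)$, so that $|\sin\pi s|\le\pi\sigma$. We claim that
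$$\bar I_s\le CN^{-1-\sigma}\bigl(\Lambda^{-2}+\sigma\Lambda^{-1}\bigr).\tag{3.13}$$
For $s\le N/2$, use (3.12) and $\zeta^s\le\zeta^\sigma+\zeta^{N/2}$. The first term gives (3.13) after the substitution $\zeta=v/N$. The second is smaller, because $\zeta^{N/2}(1+\zeta)^{-N}\le2^{-N}$. For $s>N/2$, first replace $\zeta$ by $1/\zeta$. This changes the exponent $s$ to $N-s$ and changes $\ell$ to $\theta+\log N-\log v$, for which (3.12) still holds. The claim follows.

Since $\sigma N^{-\sigma}\le1/\log N$, we obtain $\bar I_s/I_0\le C(1+\theta/\log N)$. Lemma 3.3 now gives
$$\sup_t|y_\lambda(t)|\le C(1+\theta/\log N)\qquad\text{for all }\theta\ge0.$$
If $r=O(\log N)$, the maps $f\mapsto u_N$ are thus uniformly bounded. Lemma 3.3(i) gives convergence for trigonometric polynomials, and density gives it for all $f\in C(\mathbb T)$.

Conversely, suppose that $r/\log N\to\infty$ along a subsequence, and take $k=K$. Then $\theta\ge4r$, $\Lambda\sim\theta$ and $A\le2e^{-\theta}$. By (3.13), $A+I_0\le C/(N\theta^2)$.

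Take $s=1/\log N$. The cosine part of $I_s$ is $O(1/(N\theta^2))$. In the sine part, $\theta\ell/(\ell^2+\pi^2)\to1$ for each $v$, and (3.12) supplies a dominating function. Since $N^{-s}=1/e$,
$$I_s=-\frac{1+o(1)}{e\,N\theta\log N}.$$
By (3.6),
$$|y_\lambda(\Delta t/\log N)|\ge C^{-1}\theta/\log N\longrightarrow\infty .\tag{3.14}$$
This proves instability. ∎

**Remark 3.1.** Suppose $\Delta t$ and $\Delta x$ are comparable, as in the heat experiment of [1]. Then the amplification in (3.14) is at least of order $K/\log K$. Since $\|\cos Kx\|_{C^\alpha}=O(K^\alpha)$, the networks are unbounded for some datum in each Hölder space $C^\alpha$ with $\alpha<1$. Neither theorem asserts divergence for smooth data.

### 3.2 Inverse problem

In an inverse problem the features are chosen before the speed is known, so they must serve a range of speeds. Consider transport with $f=\cos kx$, where $1\le k\le K$. Let $\tilde u_a$ be the network obtained when the true speed is $a$. Its relative error $E(a)$ is defined by
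$$E(a)^2=\frac2T\int_0^T\|\tilde u_a(t)-f(\cdot-at)\|^2\,dt .$$
The zero function has $E=1$.

**Theorem 3.3.** *Fix any shift-invariant frozen network and any $N+1$ time levels, both independent of $a$.*

*(i) Let $\tilde u_a$ be the least-norm minimizer of $Loss_{Forward}+\rho\|c\|_H^2$, where $\rho\ge0$ is fixed. Then*
$$\int_{\mathbb R}\bigl(1-E(a)^2\bigr)_+\,da\le\frac{\pi(2N+3)}{kT}.\tag{3.15}$$

*(ii) Let $Loss_{Total}$ contain $m$ observations at fixed points. Let $\tilde u_a$ be any iterate of a method that starts at $c=0$ and moves $c$ by linear combinations of gradients of individual loss terms. The speed may be updated arbitrarily. Then the integral in (3.15), read as an upper integral, is at most $2\pi(2N+3+m)/(kT)$.*

*Proof.* Let $Y_a(t)$ be twice the $k$th Fourier coefficient of $\tilde u_a(t)$. Parseval's identity gives
$$E(a)^2\ge\frac1T\int_0^T|Y_a(t)-e^{-iakt}|^2\,dt.\tag{3.16}$$
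We may assume that the values of $\Phi$ span a dense subspace of $H$. Shift invariance then gives an orthogonal map $U$ with $U\Phi(t,x)=\Phi(t,x+\Delta x)$ and $U^n=1$.

(i) Complexify $H$ and decompose it into eigenspaces of $U$. Both the loss and the norm split. Hence $\tilde u_a=\operatorname{Re}u_c$, where $c$ is the minimizer for the datum $e^{ikx}$ and $u_c(t,x+\Delta x)=e^{ik\Delta x}u_c(t,x)$. Since $k\not\equiv-k\pmod n$, $Y_a$ is the $k$th Fourier coefficient of $u_c$.

On this eigenspace the loss equals $|\mathsf M c-e_0|^2$. Here $\mathsf M=\mathsf M_0+a\mathsf M_1$ maps into $\mathbb C^{N+2}$, and $e_0$ is the coordinate vector of the initial condition. Row $i$ of $\mathsf M$ has degree at most $d_i$ in $a$, where $d_0=0$ and $d_i=1$ otherwise.

For $\rho>0$ we have $c=\mathsf M^*(\mathsf M\mathsf M^*+\rho)^{-1}e_0$. The matrix $\mathsf M\mathsf M^*+\rho$ is Hermitian, and its entry $(i,j)$ has degree at most $d_i+d_j$. Cramer's rule therefore gives
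$$Y_a(t)=P_t(a)/S(a),\qquad\deg P_t\le2N+2,\tag{3.17}$$
where $S$ is a nonzero **real** polynomial independent of $t$.

The least-norm minimizer for $\rho=0$ is the limit as $\rho\downarrow0$. Divide the numerator and denominator by the lowest power of $\rho$ occurring in the denominator, and pass to the limit. This gives (3.17) for $\rho=0$ as well, apart from finitely many $a$.

Let $G$ be a bounded measurable set at positive distance from the zeros of $S$. The functions $P/S$ with $\deg P\le2N+2$ form a subspace of $L^2(G)$. It has dimension at most $2N+3$ and is closed under conjugation. Let $(\phi_i)$ be an orthonormal basis, and put
$$F(t)=\sum_i\Bigl|\int_Ge^{-iakt}\,\overline{\phi_i(a)}\,da\Bigr|^2 .$$
This is the squared norm of the projection of $e^{-iakt}$ onto the subspace, so $F$ is even. By Plancherel's theorem,
$$\int_0^TF\le\frac12\int_{\mathbb R}F\le\frac{\pi(2N+3)}k .$$
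By (3.17), $\int_G|Y_a(t)-e^{-iakt}|^2da\ge|G|-F(t)$. Integrating in $t$ and using (3.16) bounds $\int_G(1-E^2)$ by the right side of (3.15). Let $G$ exhaust $\{E<1\}$ up to a finite set.

(ii) Every iterate lies in the span of the features at the $m$ observation points and the $U$-orbits of
$$\Phi(0,0),\qquad\partial_t\Phi(t_j,0),\qquad\partial_x\Phi(t_j,0)\qquad(0\le j\le N).$$
Applying $U$ multiplies the $k$th Fourier coefficient by a constant. So all $Y_a$ lie in one subspace of $L^2(0,T)$ of dimension at most $2N+3+m$. For an orthonormal basis $(\psi_i)$ of it, (3.16) gives
$$1-E(a)^2\le\frac1T\sum_i|\langle e^{-iakt},\psi_i\rangle|^2.$$
Integrate in $a$ and apply Plancherel's theorem. ∎

**Remark 3.2.** For $k=K$ and $N,n\to\infty$, the right side of (3.15) is $(2+o(1))\Delta x/\Delta t$. The mean of $E^2$ over $|a|\le a_*$ is therefore at least
$$1-\frac{1+o(1)}{\nu_*},\qquad\nu_*=\frac{a_*\Delta t}{\Delta x}.$$
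This restricts accuracy at the scale of the grid. Unlike Theorem 3.1(c), it does not exclude convergence for each fixed datum.

## 4 Examples

We now analyze three more networks for the transport equation. Each tests one hypothesis of Section 3.

### 4.1 A network independent of the grid

The spatial frequencies in Definition 2.1 match the grid. Instability does not require this.

**Theorem 4.1.** *Consider the infinitely wide frozen network with neurons $\sin(\tau t+\cos(x-\varphi)+b)$, where $(\tau,\varphi,b)$ is uniform on $[-B,B]\times\mathbb T^2$. For transport, the method is unstable on every refinement path with*
$$\liminf\nu>\frac13+\frac{|a|T}{2\pi}.$$

*Proof.* Let $\mu$ be uniform on $[-B,B]$. By the Jacobi–Anger expansion, the kernel is that of the complex features $\beta_je^{i(\tau t+jx)}$, $j\in\mathbb Z$. Here $\beta_j=|J_j(1)|/\sqrt2$, with $J_j$ the Bessel function, so $\beta_j$ is comparable to $2^{-|j|}/|j|!$.

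Fix $\varepsilon$ and take the pairs $(N,k)$ from the proof of Theorem 3.1(c). Then $k/N\to\pi/(3|a|T)$, while $n/N=2\pi\nu/(|a|T)$. So there is $\gamma>0$ such that, for large $N$, every $j\equiv k\pmod n$ with $j\ne k$ satisfies
$$|j|\ge k+(1+\gamma)N.$$

For the datum $e^{ikx}$, only indices $j\equiv k$ occur. With $D_j=(i\tau-\lambda_j)\Delta t$, zero loss means
$$\sum_j\beta_j\int c_j\,d\mu=1,\qquad\sum_j\beta_j\int D_jp\,c_j\,d\mu=0\quad(p\in\mathcal P).$$
Let $V=D_k\mathcal P$. Using $c_k$ alone shows that the trained weights have norm at most $1/(\beta_k\operatorname{dist}(1,V))$.

Let $y$ be the $k$th Fourier coefficient of the trained network, and let $\Delta t\le t\le T-\Delta t$. Let $\alpha$ be the leading fraction in (3.6), and let $D_kp$ be the projection of $e^{i\tau t}-\alpha$ onto $V$. Both $|\alpha|$ and $\|p\|$ are bounded in terms of $\varepsilon$. The constraints give
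$$y(t)-\alpha=\beta_k\int(e^{i\tau t}-\alpha-D_kp)c_k\,d\mu-\sum_{j\ne k}\beta_j\int(\alpha+D_jp)c_j\,d\mu .$$
The first term is bounded by the right side of (3.2), which tends to zero by the proof of Lemma 3.3(ii). Since $k!/|j|!\le k^{k-|j|}$, the second is at most
$$\frac{C}{\operatorname{dist}(1,V)}\sum_{j\ne k}|j|\frac{\beta_j}{\beta_k}\le\frac{C^NN^{-(1+\gamma)N}}{\operatorname{dist}(1,V)}.$$

The variable $\xi$ is uniform on an arc of length $2\eta$. Hence $\int\log|\xi-w|\,d\mu\ge\log(\eta/C)$ for every $w\in\mathbb C$, and Jensen's inequality gives $\|Q\|\ge(\eta/C)^{N+1}$. By (3.7), $\operatorname{dist}(1,V)\ge C^{-N}N^{-N}$. So the second term also tends to zero. Thus $y$ satisfies (3.11), and the data $\cos kx$ prove instability. ∎

### 4.2 A network adapted to the grid

Scaling the time weights with $1/\Delta t$ extends the range of accuracy from $1/3$ to any Courant number below $1$.

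**Theorem 4.2.** *Let $0<\nu_0<\nu_1<1$. Take the sine network with $\mu$ uniform on $[-\pi\nu_1/\Delta t,\pi\nu_1/\Delta t]$. There are $C$ and $q<1$, depending only on $\nu_0$ and $\nu_1$, such that for every speed with $\nu\le\nu_0$,*
$$\sup_{t\le T}\|u_N(t)-(\Pi_nf)(\cdot-at)\|\le Cq^N\|f\|_\infty .$$
*Consequently, the constant in (3.15) is asymptotically optimal at $k=K$.*

*Proof.* Put $\phi=\tau\Delta t$ and $z=i\theta$. Then $|\phi|\le\pi\nu_1$ and $|\theta|\le\pi\nu_0$.

We use the following form of the Bernstein–Walsh theorem [20]. Functions holomorphic and bounded by $1$ in a fixed neighborhood of a proper closed circular arc can be approximated on the arc by polynomials of degree $m$, with error at most $Cq^m$, where $q<1$.

Apply this to $w^\sigma$, $0\le\sigma\le1$, with $m=\lfloor N/2\rfloor$, and multiply by $w^{\lfloor s\rfloor}$. After changing $q$, we get $\operatorname{dist}(e^{i\phi s},\mathcal P)\le Cq^N$ for $0\le s\le N/2$. Conjugating and multiplying by $e^{i\phi N}$ extends this to $0\le s\le N$. Since
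$$e^{i\phi s}-e^{i\theta s}=D\int_0^se^{i\phi s'}e^{i\theta(s-s')}\,ds',$$
the numerator of (3.2) with $\alpha=e^{\lambda t}$ is at most $CNq^N$.

For the denominator we use an inequality of Borwein and Erdélyi [21]. If $F$ lies in a translation-invariant space of continuous functions on $\mathbb R$ of dimension $d$, then
$$|F(\theta)|^2\le\frac{2d}\delta\int_I|F|^2$$
at every point $\theta$ of an interval $I$ at distance at least $\delta$ from its ends.

For $v\in V$, the function $F=1-v$ lies in the span of $e^{ij\phi}$ and $\phi e^{ij\phi}$, $0\le j\le N$, and $F(\theta)=1$. Hence $\operatorname{dist}(1,V)\ge(C\sqrt N)^{-1}$. Lemma 3.1 and (3.1) give the estimate, after increasing $q$.

The integral in (3.15) is then at least $(2\nu_0-o(1))\Delta x/\Delta t$, and $\nu_0$ can be arbitrarily close to $1$. ∎

### 4.3 A network with a trained hidden layer

For fixed $k$ and $N$, the bound (3.15) does not improve as $\Delta x\to0$. Optimizing the hidden weights removes this obstruction.

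Let $f$ be Lipschitz on a compact interval $I$, and suppose $f'$ has finite essential variation $\operatorname{Var}f'$. Let $x_0<\dots<x_n$ partition $I$ with step $\Delta x$. Let $Z$ be any finite set of collocation points that contains all $(0,x_l)$. Consider networks of any finite width,
$$u(t,x)=u_{\rm aff}(t,x)+\sum_ic_i\bigl(w_i\cdot(t,x)+b_i\bigr)_+,\qquad\mathcal R=\tfrac12\sum_i(c_i^2+|w_i|^2),$$
where $u_{\rm aff}$ is affine. As in automatic differentiation, the derivative of the activation is $1_{(0,\infty)}$. A network is *admissible* if $u(0,x_l)=f(x_l)$ for all $l$ and $u_t+au_x=0$ on $Z$.

**Theorem 4.3.** *There is a function $\omega$, depending only on $f$, $a$ and $T$, with $\omega(h)\to0$ as $h\to0$, such that the following holds for every such $Z$. If an admissible network has $\mathcal R$ within $\Delta x$ of the infimum over admissible networks, then*
$$|u(t,x)-f(x-at)|\le\omega(\Delta x)\qquad(0\le t\le T,\ x-at\in I).$$

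*Proof.* Let $\gamma=\sqrt{1+a^2}$, and let $\tilde f$ be the piecewise linear interpolant of $f$. The network $\tilde f(x-at)$ is admissible, since each of its neurons has zero residual. After rescaling each neuron so that $|c_i|=|w_i|$, it has $\mathcal R\le\gamma\operatorname{Var}f'$. The given network therefore satisfies
$$\sum_i|c_i||w_i|\le\mathcal R_0:=\gamma\operatorname{Var}f'+\Delta x .$$
Put $e=(-a,1)/\gamma$ and $e^\perp=(1,a)/\gamma$, and define
$$S_\parallel=\sum_i|c_iw_i\cdot e|,\qquad S_\perp=\sum_i|c_iw_i\cdot e^\perp|.$$
Minkowski's inequality gives $S_\parallel^2+S_\perp^2\le\mathcal R_0^2$.

Along $t=0$, each neuron switches at most once. Let $m_l$ be the sum of $|c_i||w_i|$ over the neurons whose states differ at $x_l$ and $x_{l+1}$. Then $\sum_lm_l\le\mathcal R_0$. By admissibility, the computed gradient at $(0,x_l)$ is $g_l(-a,1)$ for some number $g_l$. Almost everywhere on $[x_l,x_{l+1}]$,
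$$|u_x(0,x)-g_l|\le m_l.\tag{4.1}$$

Let $g$ be the step function equal to $g_l$ on this cell. The mean of $u_x(0,\cdot)$ over the cell is the slope of $\tilde f$. Hence
$$\|g-f'\|_{L^1(I)}\le\Delta x\,(\mathcal R_0+\operatorname{Var}f').$$
Lower semicontinuity of the variation gives $\operatorname{Var}g\ge\operatorname{Var}f'-o(1)$, uniformly in $Z$ and in the network.

The component of the gradient along $e$ at $(0,x_l)$ is $\gamma g_l$, so $S_\parallel\ge\gamma\operatorname{Var}g$. It follows that $S_\perp\to0$, again uniformly. The residual vanishes at $(0,x_0)$, so $|u_t+au_x|\le\gamma S_\perp$ almost everywhere. Since $u$ is Lipschitz,
$$|u(t,x)-u(0,x-at)|\le\gamma TS_\perp .$$
Finally, (4.1) and the interpolation conditions give $|u(0,\cdot)-f|\le\Delta x\,(2\mathcal R_0+\operatorname{Var}f')$ on $I$. ∎

## 5 Conclusion

Exact differentiation and simultaneous fitting of all time levels do not remove stability conditions. For sine networks with bounded frozen time weights, the critical Courant number is $1/3$, and the von Neumann condition is relaxed by exactly a logarithmic factor. Other frozen shift-invariant features can do better. At convergence, however, none of them transports the finest grid mode over a range of speeds asymptotically longer than the CFL interval. A shallow ReLU network with optimized hidden weights escapes this bound, because weight decay aligns its neurons with the characteristics.

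These results are consistent with the transport experiments of [1], which train all layers of a ReLU network on a regular datum. They show that the observation made there does not extend to all architectures and data.

Two problems remain open. The first is whether gradient descent on all layers reaches the nearly minimal networks of Theorem 4.3. The second is to find the thresholds on a bounded interval, where boundary conditions couple the Fourier modes.

## References

[1] H. Jo, H. Son, H. J. Hwang, E. Kim, Deep neural network approach to forward-inverse problems, arXiv:1907.12925.

[2] R. Courant, K. Friedrichs, H. Lewy, Über die partiellen Differenzengleichungen der mathematischen Physik, *Math. Ann.* 100 (1928).

[3] I. E. Lagaris, A. Likas, D. I. Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, *IEEE Trans. Neural Netw.* 9 (1998).

[4] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, *J. Comput. Phys.* 378 (2019).

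[5] J. Chen, X. Chi, W. E, Z. Yang, Bridging traditional and machine learning-based algorithms for solving PDEs: the random feature method, *J. Mach. Learn.* 1 (2022).

[6] S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: a neural tangent kernel perspective, *J. Comput. Phys.* 449 (2022).

[7] D. Gazoulis, I. Gkanis, C. G. Makridakis, On the stability and convergence of physics informed neural networks, arXiv:2308.05423.

[8] C. G. Makridakis, Variational principles and machine learning: a numerical analysis and PDE perspective, arXiv:2611.34314.

[9] N. Doumèche, G. Biau, C. Boyer, On the convergence of PINNs, arXiv:2305.01240.

[10] A. Langer, The ill-posed foundations of physics-informed neural networks and their finite-difference variants, arXiv:2601.07017.

[11] A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. W. Mahoney, Characterizing possible failure modes in physics-informed neural networks, *NeurIPS* 34 (2021).

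[12] R. Mojgani, M. Balajewicz, P. Hassanzadeh, Kolmogorov n-width and Lagrangian physics-informed neural networks, *Comput. Methods Appl. Mech. Engrg.* 404 (2023).

[13] N. T. Andersen, T. Matsubara, PINNs failure modes are overfitting, arXiv:2605.30910.

[14] P. D. Lax, R. D. Richtmyer, Survey of the stability of linear finite difference equations, *Comm. Pure Appl. Math.* 9 (1956).

[15] T. A. Driscoll, B. Fornberg, Interpolation in the limit of increasingly flat radial basis functions, *Comput. Math. Appl.* 43 (2002).

[16] J. A. C. Weideman, L. N. Trefethen, The eigenvalues of second-order spectral differentiation matrices, *SIAM J. Numer. Anal.* 25 (1988).

[17] H. A. Watts, L. F. Shampine, A-stable block implicit one-step methods, *BIT* 12 (1972).

[18] H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.* 117 (1967).

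[19] P. Savarese, I. Evron, D. Soudry, N. Srebro, How do infinite width bounded norm networks look in function space?, *COLT* (2019).

[20] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS Colloquium Publications 20, Chapter IV.

[21] P. Borwein, T. Erdélyi, Nikolskii-type inequalities for shift invariant function spaces, *Proc. Amer. Math. Soc.* 134 (2006).
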